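# The copula moment problem for Archimedean and frailty models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th copula moment of a copula $C$ is $\mathbf E[C(\mathbf U)^k]$, where $\mathbf U\sim C$. We solve the truncated moment problem for these quantities over the bivariate margins of Archimedean copulas of any dimension $d\ge3$, and over bivariate frailty copulas. The moments are nonlinear in the mixing law, yet a Chebyshev–Markov–Krein theory holds. Every interior moment vector has exactly two principal representations. They are finite ordinal sums, and they bound all higher moments sharply. In particular, $2m-2$ copula moments identify an $m$-point frailty, and one more singles it out among all frailties. For bounded $m$-point log-frailties, the rank-based estimator that fits $2m-2$ moments attains the minimax rates for both the copula and the frailty law, with no separation condition.

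**MSC classification:** Primary 62H05, 44A60; Secondary 62G05, 62G20.

**Keywords:** Archimedean copulas; Canonical moments; Frailty; Identifiability; Kendall distribution; Method of moments; Minimax rate.

## 1. Introduction

An Archimedean copula has the form $C(\mathbf u)=\psi(\varphi(u_1)+\dots+\varphi(u_d))$, with $\varphi=\psi^{-1}$. The functions $\psi$ that yield a copula in dimension $d$ (McNeil and Nešlehová, 2009), or in all dimensions (Kimberling, 1974), are respectively

$$\psi_\mu(x)=\int(1-xe^z)_+^{d-1}\,d\mu(z)\qquad\text{and}\qquad\psi_\mu(x)=\int\exp(-xe^z)\,d\mu(z). \tag{1}$$

Here $\mu$ is a probability law on $\mathbb R$, which matters only up to a shift. We refer to the second case as $d=\infty$. In that case $\mu$ is the law of $\log V$, where $V$ is the *frailty* (Marshall and Olkin, 1988).

Let $C$ be the common bivariate margin and let $\mathbf U\sim C$. The distribution function (df) of $C(\mathbf U)$, called the Kendall df, is

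$$K(t)=t+\lambda_\mu(t),\qquad\lambda_\mu:=-\varphi_\mu/\varphi_\mu' \tag{2}$$

(Nelsen, 2006, Theorem 4.3.4). Its moments

$$M_k=\mathbf E[C(\mathbf U)^k]=\frac1{k+1}-k\int_0^1t^{k-1}\lambda_\mu(t)\,dt \tag{3}$$

are the *copula moments* (CM's). Kendall's tau is $4M_1-1$.

Brahimi and Necir (2011) asked which $r$ measures of association should be used to estimate $r$ parameters, and proposed $M_1,\dots,M_r$. Their Archimedean formulas rest on (2), and we likewise take the CM's of the bivariate margin unless the contrary is stated. The proposal raises three questions. Which vectors are attainable? Do $r$ moments identify $r$ parameters? Is the inversion stable?

They solve the moment equations for one two-parameter family. In general they assume a unique solution and a nonsingular Jacobian. Their hypothesis of a total concordance ordering cannot help when $r\ge2$: for a continuous family it would make Spearman's rho a continuous injection of an open subset of $\mathbb R^r$ into $\mathbb R$.

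The general identification theorems in the literature use the entire Kendall df, that is, infinitely many moments. The $d$-variate Kendall df determines an Archimedean copula for $d=2$ (Genest and Rivest, 1993), for $d=3$ (Genest *et al.*, 2011) and for every $d$ (Dietrich, 2026).

For finitely many *linear* moments there is the classical theory of Chebyshev, Markov and Krein (Karlin and Studden, 1966; Krein and Nudel'man, 1977). It underlies the method of moments for mixtures (Lindsay, 1989; Wu and Yang, 2020). The case $d=2$ of our problem is of this linear type, since the only constraint on the df $K$ is then $K(t-)>t$ on $(0,1)$. For $d\ge3$ the constraint on $K$ is nonlinear, and so is the dependence of the CM's on $\mu$. For instance, a $p$-variate frailty copula satisfies

$$\mathbf E[C(\mathbf U)^k]=\mathbf E\left[\left(\frac{V_0}{V_0+\dots+V_k}\right)^p\right], \tag{4}$$

where the $V_i$ are independent copies of $V$. Indeed, the left side is the probability that a given observation exceeds $k$ others in every coordinate. One may take $U_j=\psi(E_j/V)$ with independent standard exponentials $E_j$. Given the frailties, the event then occurs independently in each coordinate, with probability $V_0/\sum V_i$.

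We show that the conclusions of the classical theory hold in spite of this nonlinearity. A rule of signs and a topological argument take the place of convexity. Section 2 describes the moment space. Section 3 derives identification theorems in which the number of moments equals the number of parameters. Section 4 treats stability and optimal estimation, and Section 5 contains some comments. All proofs are in the Appendix.

## 2. The space of copula moments

Fix $d\in\{3,4,\dots,\infty\}$. Let $\Lambda$ be the closure in $C[0,1]$ of the set of all $\lambda_\mu$. For $\lambda\in\Lambda$, the function $K_\lambda(t)=t+\lambda(t)$ is a df, and (3) defines $M_k(\lambda)$. Set

$$\mathbf M_r:=(M_1,\dots,M_r),\qquad\mathcal M_r:=\mathbf M_r(\Lambda),\qquad\mathbf M_r(\mu):=\mathbf M_r(\lambda_\mu).$$

The space $\mathcal M_0=\mathbb R^0$ is a single point and is its own interior. The left-continuous quantile function of $\mu$ is denoted by $Q_\mu$.

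A *word* is a finite alternating sequence $w=(w_1,\dots,w_j)$ of signs. For a function $h$ on $(0,1)$, we call $w$

- a *sign word* of $h$ if $w_ih(t_i)>0$ for all $i$, for some $t_1<\dots<t_j$;
- a *zigzag* of $h$ if $w_i\{h(t_i)-h(t_{i-1})\}>0$ for all $i$, for some $t_0<\dots<t_j$.

**Proposition 1.** *Every sign word of $\lambda_\nu-\lambda_\mu$ is a zigzag of $Q_\mu-Q_\nu$. If $Q_\mu-Q_\nu$ has no zigzag of length $r+1$ and $\mathbf M_r(\mu)=\mathbf M_r(\nu)$, then $\nu$ is a shift of $\mu$.*

We now introduce the extremal objects. Take finitely many disjoint intervals $(a_i,b_i)\subset(0,1)$, called *blocks*, and finitely supported laws $\mu_i$. The function

$$\lambda(t)=\begin{cases}(b_i-a_i)\,\lambda_{\mu_i}\!\left(\dfrac{t-a_i}{b_i-a_i}\right),&t\in(a_i,b_i),\\[4pt]0,&\text{elsewhere,}\end{cases} \tag{5}$$

is called *elementary*. The df $K_\lambda$ is then the Kendall df of an ordinal sum, which is comonotone outside the blocks.

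The *word of $\lambda$* is formed as follows. Write a minus for every atom of every $\mu_i$, from left to right, and put a plus between consecutive minuses. Add an initial plus if the first block does not start at $0$, and a final plus if the last block does not end at $1$. The zero function has the word $(+)$.

The *index* of $\lambda$ is the length of its word. Let $\mathcal E_r$ be the set of elementary functions of index at most $r$. Let $\mathcal E_{r+1}^\pm$ consist of $\mathcal E_r$ together with the elementary functions of index $r+1$ whose word ends in $\pm$. For example, if $\mu$ has $m$ atoms, then $\lambda_\mu$ has index $2m-1$ and lies in $\mathcal E^-_{2m-1}$.

**Theorem 1.** *Let $3\le d\le\infty$ and $r\ge0$. All elementary functions belong to $\Lambda$, and the following hold.*

*(i) For either sign, $\mathbf M_r$ is a homeomorphism of $\mathcal E^\pm_{r+1}$ onto $\mathcal M_r$. The preimages $\lambda_c^\pm$ of $c$ are called its principal representations.*

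*(ii) Let $\lambda\in\Lambda$ and $\mathbf M_r(\lambda)=c$. If $\phi\in C^{r+1}[0,1]$ and $\phi^{(r+1)}>0$ on $(0,1)$, then*

$$\int\phi\,dK_{\lambda_c^-}\le\int\phi\,dK_\lambda\le\int\phi\,dK_{\lambda_c^+}. \tag{6}$$

*Equality on the left, or on the right, forces $\lambda=\lambda_c^-$, or $\lambda=\lambda_c^+$, respectively. This applies to every $M_k$ with $k>r$.*

*(iii) The boundary of $\mathcal M_r$ is $\mathbf M_r(\mathcal E_r)$, and each boundary point has exactly one preimage in $\Lambda$. At interior points, $\lambda_c^-\neq\lambda_c^+$. For $r\ge1$,*

$$\operatorname{int}\mathcal M_r=\{(c,y):c\in\operatorname{int}\mathcal M_{r-1},\ M_r(\lambda_c^-)<y<M_r(\lambda_c^+)\}. \tag{7}$$

*(iv) Every interior point $c$ equals $\mathbf M_r(\mu)$ for some law $\mu$. The bounds in (6) are the infimum and the supremum over such $\mu$.*

**Remark 1.** Thus a vector in $\mathbb R^r$ is the moment vector of an Archimedean copula of the class (1) if and only if it belongs to the set (7), or comes from a law with at most $(r+1)/2$ atoms.

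**Remark 2.** Define the *canonical copula moments*

$$\pi_k:=\frac{M_k-M_k(\lambda_c^-)}{M_k(\lambda_c^+)-M_k(\lambda_c^-)},\qquad c=(M_1,\dots,M_{k-1}),$$

by analogy with the linear case (Dette and Studden, 1997). By (7), they map $\operatorname{int}\mathcal M_r$ homeomorphically onto the cube $(0,1)^r$. For frailty models $\pi_1$ is Kendall's tau, which is thereby completed to a sequence of measures of association that vary freely.

## 3. Application: identification of multiparameter models

**Theorem 2.** *(i) Let $3\le d\le\infty$, and let $\mu$ have at most $m$ atoms. A law $\nu$ is a shift of $\mu$ in each of the following cases:*

- *$\nu$ has at most $m$ atoms and $\mathbf M_{2m-2}(\nu)=\mathbf M_{2m-2}(\mu)$;*
- *$\nu$ is arbitrary and $\mathbf M_{2m-1}(\nu)=\mathbf M_{2m-1}(\mu)$.*

*Neither number of moments can be lowered.*

*(ii) Let $d=\infty$, and let $Z\sim\mu$ be centred with at most $m$ atoms. In each of the following models, $\mathbf M_{2m-1}$ determines both $\mu$ and the additional parameter:*

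- *(a) the generator $\varphi_\mu^\beta$, $\beta\ge1$;*
- *(b) the frailty $\exp(Z+\sigma\zeta)$, $\sigma\ge0$, with $\zeta$ standard normal and independent of $Z$;*
- *(c) the frailty $e^Z\Gamma_a$, $a>0$, with $\Gamma_a$ gamma of shape $a$ and independent of $Z$.*

*(iii) For the frailty $\exp P(\zeta)$, where $P$ is a nondecreasing polynomial of degree at most $r$ with $P(0)=0$, the vector $\mathbf M_r$ determines $P$.*

Model (a) is the Gumbel copula distorted by $\exp(-\varphi_\mu)$. The two-parameter example of Brahimi and Necir (2011) is the same construction with a gamma frailty in place of $e^Z$.

With $p$-variate data, one might expect the moments of the full copula to do at least as well as those of the pairs. This is false.

**Proposition 2.** *For every sufficiently large $p$, there are two three-point frailties whose $p$-variate copulas differ but have the same moments (4) for $k=1,2,3,4$.*

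By Theorem 2, the first four moments of the pairs always distinguish such frailties.

### 3.1 Illustrative example

Take $d=\infty$, $r=1$ and $0<\tau<1$. Both principal representations consist of one independence block of length $\ell$. The block is $(0,\ell)$ for $\lambda^+$ and $(1-\ell,1)$ for $\lambda^-$. A block $(a,a+\ell)$ gives

$$\int_0^1\lambda(t)\,dt=\frac{\ell^2}4,\qquad\int_0^1t\lambda(t)\,dt=\frac{a\ell^2}4+\frac{\ell^3}9,$$

so $\ell=\sqrt{1-\tau}$. Hence a frailty copula with Kendall's tau $\tau$ and second moment $M_2$ exists if and only if

$$\frac13-\frac{1-\tau}2+\frac5{18}(1-\tau)^{3/2}<M_2<\frac13-\frac29(1-\tau)^{3/2}.$$

For $\tau=1/2$ this interval is approximately $(0.1815,\,0.2548)$. The transformed Gumbel family of Brahimi and Necir covers only the part $[1/5,\,2/9)$.

## 4. Accuracy of copula moment estimation

In this section $d=\infty$. Fix $p\ge2$ and $b>0$. Let $C_\mu$ be the $p$-variate copula of $\mu$, and let $\mathrm{TV}$ be the total variation distance. Let $\mathcal G$ be the set of centred laws on $[-b,b]$, and $\mathcal G_m$ the subset of those with at most $m$ atoms.

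**Theorem 3.** *Let $r\ge1$, and suppose that either*

- *(a) $r=2m-2$ and $\mu,\nu\in\mathcal G_m$; or*
- *(b) $r=2m-1$, $\mu\in\mathcal G_m$ and $\nu\in\mathcal G$.*

*Then, with constants depending only on $(m,b,p)$,*

$$|\mathbf M_r(\mu)-\mathbf M_r(\nu)|\ \asymp\ \mathrm{TV}(C_\mu,C_\nu)\ \asymp\ \max_{1\le j\le r+1}\left|\int z^j\,d(\mu-\nu)(z)\right|. \tag{8}$$

The constants stay bounded when atoms merge or weights vanish.

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample with copula $C_\mu$ and unknown continuous margins. For $m\ge2$, the CM estimator is obtained as follows.

- **Step 1:** For each pair $j<l$ and each $i$, compute $\widehat W_i^{jl}:=n^{-1}\#\{i':X_{ji'}\le X_{ji},\ X_{li'}\le X_{li}\}$.
- **Step 2:** For $k\le2m-2$, let $\widehat M_k$ be the average of $(\widehat W_i^{jl})^k$ over all $i$ and all pairs.
- **Step 3:** Let $\widehat\mu$ be a measurable minimizer of $|\mathbf M_{2m-2}(\nu)-\widehat{\mathbf M}|$ over $\nu\in\mathcal G_m$.

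Write $W_1$ for the Wasserstein distance of order one.

**Theorem 4.** *(i) For some constant $B=B(m,b,p)$ and all $n$,*

$$\sup_{\mu\in\mathcal G_m}\mathbf E\,\mathrm{TV}(C_{\widehat\mu},C_\mu)\le Bn^{-1/2},\qquad\sup_{\mu\in\mathcal G_m}\mathbf E\,W_1(\widehat\mu,\mu)\le Bn^{-1/(4m-2)}.$$

*No estimator, rank-based or not, has a better rate uniformly over $\mathcal G_m$ and the margins.*

*(ii) Parametrize the centred laws on $\mathbb R$ with exactly $m$ atoms by the vector $\theta\in\mathbb R^{2m-2}$ of their spacings and first $m-1$ weights. The Jacobian $A(\theta)$ of $\mathbf M_{2m-2}$ is nonsingular at every $\theta$. Under any $\theta_0$, with probability tending to one, the system $\mathbf M_{2m-2}(\theta)=\widehat{\mathbf M}$ has exactly one solution $\widehat\theta$, and*

$$\sqrt n(\widehat\theta-\theta_0)\overset{\mathcal D}\to\mathcal N\big(0,\ A(\theta_0)^{-1}D\,(A(\theta_0)^{-1})^T\big).$$

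*Here $D$ is the covariance matrix of $\binom p2^{-1}\sum_{j<l}\mathbf J(U_j,U_l)$, with $\mathbf U$ drawn from the true copula. Writing $C$ for its bivariate margin,*

$$J_k(u,v):=C(u,v)^k+k\int_{[u,1]\times[v,1]}C^{k-1}\,dC.$$

## 5. Comments and conclusions

For finite frailty models of every order, the rule "$r$ moments for $r$ parameters" is justified. Uniqueness and nonsingularity always hold, and no additional moment is needed to reach the optimal rates. By Theorem 4(ii), the criterion $|\mathbf M_{2m-2}(\theta)-\widehat{\mathbf M}|^2$ has no stationary point with $m$ distinct atoms other than an exact solution.

The rate $n^{-1/(4m-2)}$ is the one known for ordinary $m$-component mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Ignorance of the margins therefore costs nothing in rate. Theorem 3(b) with $m=1$ shows that, over $\mathcal G$, Kendall's tau is equivalent to the total variation distance from independence. This supports the suggestion of Brahimi and Necir to use CM's for testing independence.

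Some questions remain open. The lower constant in (8) comes from compactness and is not explicit. Theorem 4 gives optimal rates and does not assert semiparametric efficiency. We do not know the smallest $p$ for which the conclusion of Proposition 2 holds.

## A. Appendix

### A.1 Preliminary lemmas

Put $G(s)=(1-e^{-s})_+^{d-1}$ if $d<\infty$, and $G(s)=\exp(-e^{-s})$ if $d=\infty$. Since $d\ge3$, the density $g=G'$ is absolutely continuous, has an integrable derivative, and vanishes at $\pm\infty$. Set

$$F_\mu(s):=\psi_\mu(e^{-s})=\int G(s-z)\,d\mu(z),\qquad f_\mu:=F_\mu'.$$

Then $f_\mu>0$ exactly where $F_\mu>0$, and (2) gives

$$\lambda_\mu\circ F_\mu=f_\mu,\qquad(F_\mu^{-1})'=1/\lambda_\mu,\qquad\lambda_\mu(0)=\lambda_\mu(1)=0. \tag{9}$$

The transforms (1) are injective, so $\lambda_\mu$ determines $\mu$ up to a shift. In particular, the word of an elementary function is well defined.

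**Lemma 1.** *The set $\Lambda$ is compact, and a sequence in $\Lambda$ converges whenever all its moments do. There are continuous functions $H_k$ on $[-\infty,\infty]^k$ such that*

$$\int_0^1t^{k-1}\lambda_\mu(t)\,dt=\int_{(0,1)^{k+1}}H_k\big(Q_\mu(u_1)-Q_\mu(u_0),\dots,Q_\mu(u_k)-Q_\mu(u_0)\big)\,d\mathbf u. \tag{10}$$

*Hence $\mu\mapsto\lambda_\mu$ is continuous for weak convergence.*

*Proof.* For $R>0$ we have $|g'|\le Rg+(|g'|-Rg)_+$. Integrating $f_\mu'$ between $F_\mu^{-1}(t)$ and $F_\mu^{-1}(t')$ gives

$$|\lambda_\mu(t')-\lambda_\mu(t)|\le R|t'-t|+\int(|g'|-Rg)_+.$$

The last term tends to $0$ as $R\to\infty$. The Arzelà–Ascoli theorem gives compactness, and the moments separate the points of $\Lambda$ by the Weierstrass theorem.

The left side of (10) equals $\int F_\mu^{k-1}f_\mu^2\,ds$. So (10) holds with

$$H_k(\mathbf y)=\int g(s)\,g(s-y_1)\prod_{i=2}^kG(s-y_i)\,ds,$$

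which is continuous by dominated convergence. $\square$

Let $\mathcal P$ be the set of probability laws that are weak limits of laws of finite sums $c_0+\sum c_iE_i$, where the $c_i$ are real and the $E_i$ are independent standard exponentials.

The case of monotone $Q_\mu-Q_\nu$ in the next lemma is the preservation of the dispersive order (Lewis and Thompson, 1981). The reduction to exponential factors is the classical one for Pólya frequency functions (Schoenberg, 1951). Implication (11) below is the "pursuit" relation used by Dietrich (2026, Proposition 3.3) for two copulas with the same Kendall df.

**Lemma 2.** *If $\kappa\in\mathcal P$, every zigzag of $Q_{\mu*\kappa}-Q_{\nu*\kappa}$ is a zigzag of $\Delta:=Q_\mu-Q_\nu$.*

*Proof.* By left continuity, the points of a zigzag may be taken to be continuity points of both quantile functions. A zigzag for a pair of weak limits is therefore a zigzag for all late approximating pairs. Reflecting both laws replaces $\Delta(u)$ by $-\Delta(1-u)$ at continuity points, which reverses each zigzag. Shifts and common positive scalings preserve zigzags. It thus suffices to take $\kappa$ standard exponential.

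Let $A$ and $B$ be the df's of $\mu$ and $\nu$. The df of $\mu*\kappa$ is

$$\widetilde A(s)=\int_{-\infty}^sA(y)e^{y-s}\,dy.$$

Its right derivative is $A(s)-\widetilde A(s)=\int_{(-\infty,s]}e^{z-s}\,d\mu(z)$, which is locally bounded away from $0$ where $\widetilde A>0$. So $a:=\widetilde A^{-1}$ is locally Lipschitz on $(0,1)$, with right derivative

$$a'(t)=\frac1{\alpha(t)-t},\qquad\alpha:=A\circ a.$$

Define $\widetilde B$, $b$ and $\beta$ likewise. Put $\widetilde\Delta=a-b$ and $u(t)=\{\alpha(t)+\beta(t)\}/2$. The function $u$ is nondecreasing.

If $\widetilde\Delta'(t)>0$, then $\alpha(t)<u(t)<\beta(t)$, so $Q_\mu(u(t))>a(t)$ and $Q_\nu(u(t))\le b(t)$. Together with the symmetric case, this gives, for either sign $\epsilon$,

$$\epsilon\widetilde\Delta'(t)>0\ \Longrightarrow\ \epsilon\Delta(u(t))>\epsilon\widetilde\Delta(t). \tag{11}$$

Let $w$ be a zigzag of $\widetilde\Delta$ at $t_0<\dots<t_j$. Exchanging $\mu$ and $\nu$ if necessary, assume $w_1=+$, and put $w_0=-$. Choose $\eta>0$ with $2\eta<\min_i|\widetilde\Delta(t_i)-\widetilde\Delta(t_{i-1})|$. We construct $u_0\le\dots\le u_j$ such that

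$$w_i\Delta(u_i)>w_i\widetilde\Delta(t_i)-\eta,\qquad i=0,\dots,j. \tag{12}$$

For $i\ge1$, consider the last point of $[t_{i-1},t_i]$ at which $w_i\widetilde\Delta=w_i\widetilde\Delta(t_i)-\eta$. By absolute continuity, some $s_i$ strictly between that point and $t_i$ satisfies $w_i\widetilde\Delta'(s_i)>0$. By (11), $u_i:=u(s_i)$ satisfies (12), and $u_1\le\dots\le u_j$.

For $i=0$, put $\gamma=\widetilde\Delta(t_0)+\eta$. Then

$$\widetilde A(a(t_0))=t_0>\widetilde B(b(t_0)-\eta)=\widetilde B(a(t_0)-\gamma).$$

Hence $A(y)>B(y-\gamma)$ for some $y\le a(t_0)$. Take $u_0$ strictly between these two numbers. Then $Q_\mu(u_0)\le y$ and $Q_\nu(u_0)>y-\gamma$, which is (12) for $i=0$. Also $u_0<A(y)\le\alpha(s_1)<u_1$.

Adding consecutive inequalities (12) gives $w_i\{\Delta(u_i)-\Delta(u_{i-1})\}>0$. So the $u_i$ are distinct and $w$ is a zigzag of $\Delta$. $\square$

The two facts in the next lemma are standard.

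**Lemma 3.** *(a) Let $h$ be bounded and continuous on $(0,1)$, with a longest sign word $w$ of length $q\ge1$. There are $0<s_1<\dots<s_{q-1}<1$ such that $w_qh(t)\prod_i(t-s_i)\ge0$ on $(0,1)$. Consequently, if $h$ is orthogonal to $1,t,\dots,t^{r-1}$, then $q\ge r+1$.*

*(b) Let $\Phi$ be a homeomorphism between open subsets of $\mathbb R^r$, and let continuous maps $\Phi_N$ converge to $\Phi$ locally uniformly. If $c_N\to c$ and $c$ is in the range of $\Phi$, then $c_N$ is in the range of $\Phi_N$ for large $N$.*

*Proof.* (a) Let $t_1<\dots<t_q$ realize $w$, and put $s_i=\sup\{t\in[t_i,t_{i+1}]:w_ih(t)>0\}$. A violation of the inequality would give a longer sign word. If $q\le r$, the product has degree at most $r-1$ and is not orthogonal to $h$.

(b) Apply Brouwer's fixed point theorem to $y\mapsto y+c_N-\Phi_N(\Phi^{-1}(y))$ on a small closed ball centred at $c$. $\square$

### A.2 Proof of Proposition 1

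For $d<\infty$, $G$ is the df of the maximum of $d-1$ independent standard exponentials, hence of $\sum_{j<d}E_j/j$. The case $d=\infty$ is the limit after centring. So the law with df $G$ belongs to $\mathcal P$.

By (9), the continuous derivative of $T:=F_\mu^{-1}-F_\nu^{-1}$ has the sign of $\lambda_\nu-\lambda_\mu$. Suppose that $w_iT'(t_i)>0$ at $t_1<\dots<t_j$. Take a point just left of $t_1$, a maximizer of $w_iT$ on each $[t_i,t_{i+1}]$, and a point just right of $t_j$. These points show that $w$ is a zigzag of $T$. By Lemma 2, it is a zigzag of $Q_\mu-Q_\nu$.

Under the hypotheses of the second assertion, (3) and Lemma 3(a) force $\lambda_\mu=\lambda_\nu$. $\square$

### A.3 Proof of Theorem 1

**Step 1: coordinates for elementary functions.** Fix a word $w$ of length $j$. Call $w_i$ an *inner plus* if $w_i=+$ and $1<i<j$. For $x\in[0,\infty)^j$, put $\ell_i=(x_i-1)_+$ for an inner plus and $\ell_i=x_i$ for any other letter. The set

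$$X_w:=\Big\{x\in[0,\infty)^j:\sum_i\ell_i=1\Big\}$$

is compact. Let $X_w^\circ$ be the subset on which all $x_i>0$. Since $\ell_1=x_1$, deleting $x_1$ identifies $X_w^\circ$ with a nonempty open subset of $\mathbb R^{j-1}$.

Divide $[0,1]$ into consecutive closed intervals $I_i$ of lengths $\ell_i$. For $N\ge1$, let $Q_{x,N}$ be the quantile function, defined up to a constant, with these properties:

- it has slope $0$ inside $I_i$ if $w_i=-$, and slope $N$ inside $I_i$ if $w_i=+$;
- each inner plus contributes a jump of height $\min\{N,-\log(1-x_i)_+\}$ at the left end of $I_i$, and there are no other jumps.

Thus, as $x_i$ grows, two neighbouring atoms first move apart and are then separated by a steep interval. Let $F_{x,N}$, $f_{x,N}$ and $\lambda_{x,N}$ correspond to $Q_{x,N}$.

Call a plus *saturated* if $\ell_i>0$, or if it is inner and $x_i=1$. Let $x_n\to x$ and $N_n\to\infty$, and let $u<v$ avoid the endpoints of the intervals of $x$. The increment $Q_{x_n,N_n}(v)-Q_{x_n,N_n}(u)$ tends to $\infty$ if $(u,v)$ meets the interval of a saturated plus. Otherwise it tends to the sum of the jumps $-\log(1-x_i)$ located in $(u,v)$.

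By Lemma 1, $\lambda_{x_n,N_n}$ therefore has a limit $\lambda_x\in\Lambda$ that depends only on $x$. For finite $N$, $\lambda_{x,N}$ is continuous in $(x,N)$, again by Lemma 1. It follows that $x\mapsto\lambda_x$ is continuous, and that $\lambda_{x,N}\to\lambda_x$ uniformly on $X_w$.

To identify $\lambda_x$, remove the saturated intervals from $(0,1)$ and let $(a,b)$ be a remaining component. Fix $u\in(a,b)$, not an endpoint of any $I_i$. Let $\mu$ be the finitely supported law with quantile function $t\mapsto\lim_N\{Q_{x,N}(a+(b-a)t)-Q_{x,N}(u)\}$. By dominated convergence,

$$F_{x,N}(Q_{x,N}(u)+s)\to a+(b-a)F_\mu(s),\qquad f_{x,N}(Q_{x,N}(u)+s)\to(b-a)f_\mu(s).$$

If $u$ is instead interior to a saturated interval, the two limits are $u$ and $0$. By (9) and continuity, $\lambda_x$ has the form (5), with these components as blocks.

This description shows that $x\mapsto\lambda_x$ is a bijection from $X_w^\circ$ onto the elementary functions with word $w$. Indeed:

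- a minus records the mass of an atom times the length of its block;
- an inner plus with $x_i<1$ records the spacing of two atoms in one block;
- an inner plus with $x_i\ge1$ records the distance between two blocks;
- an end plus records the distance from the blocks to $0$ or to $1$.

If some $x_i$ vanishes, the word of $\lambda_x$ arises by deleting such letters, merging equal neighbours, and dropping any end plus whose interval has length zero. The index is then less than $j$. Consequently $\mathcal E^\pm_{r+1}$ is a finite union of continuous images of sets $X_w$, and so is a compact subset of $\Lambda$.

**Step 2: comparison.** Let $\lambda^*=\lambda_x$ with $x\in X_w^\circ$, and let $\lambda\in\Lambda$. We claim that every sign word of $\lambda-\lambda^*$ is a subsequence of $w$.

Laws with Lipschitz quantile functions are weakly dense. So the given sign word is also a sign word of $\lambda_\nu-\lambda_{x,N}$ for some such $\nu$ and some $N$ exceeding the Lipschitz constant of $Q_\nu$. By Proposition 1, it is a zigzag of $Q_{x,N}-Q_\nu$.

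The Stieltjes measure of this difference is nonnegative on $I_i$ when $w_i=+$, and nonpositive on the interior of $I_i$ when $w_i=-$. These sets partition $(0,1)$ in the order of $w$. Each step of the zigzag must meet a set carrying its own sign, which proves the claim.

Now let $\lambda^*\in\mathcal E_{r+1}^\epsilon$, and let $\lambda\ne\lambda^*$ have the same first $r$ moments. Put $h=\lambda-\lambda^*$. By the claim and Lemma 3(a), $\lambda^*$ has index exactly $r+1$, and its word is a longest sign word of $h$. In particular,

$$\text{each member of }\mathcal E_r\text{ is determined in }\Lambda\text{ by }\mathbf M_r. \tag{13}$$

Moreover, $\epsilon h(t)\prod_{i\le r}(t-s_i)\ge0$ for some $s_1<\dots<s_r$. Let $P$ be the polynomial of degree less than $r$ that interpolates $\phi'$ at the $s_i$. For each $t\in(0,1)$ there is $t^*\in(0,1)$ with

$$\phi'(t)-P(t)=\frac{\phi^{(r+1)}(t^*)}{r!}\prod_{i\le r}(t-s_i).$$

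Integration by parts and the orthogonality of $h$ to $P$ now give

$$\epsilon\Big(\int\phi\,dK_{\lambda^*}-\int\phi\,dK_\lambda\Big)=\epsilon\int_0^1(\phi'-P)\,h\,dt>0. \tag{14}$$

Two distinct members of $\mathcal E^\epsilon_{r+1}$ cannot satisfy (14) in both orders. So $\mathbf M_r$ is injective on this compact set. Once it is shown to be onto $\mathcal M_r$, assertion (i) follows, and (14) gives (ii).

**Step 3: existence.** We prove (i) and (iii), together with the connectedness of $\operatorname{int}\mathcal M_r$, by induction on $r$. For $r=0$, the sets $\mathcal E_1^+$ and $\mathcal E_1^-$ are distinct singletons and the assertions are immediate.

Assume them for $r-1$. The functions $y^\pm(c):=M_r(\lambda_c^\pm)$ are continuous on $\mathcal M_{r-1}$, and $y^-<y^+$ on its interior by (14). So the right side of (7), which we call $O$, is open and connected. We use two observations.

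(α) If $\lambda\in\Lambda\setminus\mathcal E_r$, then $\mathbf M_r(\lambda)\in O$. Indeed, $c=\mathbf M_{r-1}(\lambda)$ is interior by (13) and the induction hypothesis. Since $\lambda\ne\lambda_c^\pm$, (14) gives $y^-(c)<M_r(\lambda)<y^+(c)$.

(β) If $\lambda\in\mathcal E_r=\mathcal E_r^+\cup\mathcal E_r^-$, then $\lambda$ is $\lambda_c^+$ or $\lambda_c^-$ for $c=\mathbf M_{r-1}(\lambda)$. So $\mathbf M_r(\lambda)\notin O$. It is also a boundary point of $\mathcal M_r$, because its last coordinate is extreme given the others.

Let $w$ be the word of length $r+1$ ending in $\epsilon$, and put $\Phi(x)=\mathbf M_r(\lambda_x)$ on $X_w^\circ$. This is a continuous injection of a nonempty open subset of $\mathbb R^r$ into $\mathbb R^r$. Its range is open by invariance of domain. By (α) and (β), the range equals $O\cap\mathbf M_r(\mathcal E^\epsilon_{r+1})$, which is closed in $O$ by compactness. Since $O$ is connected, the range is all of $O$. Therefore

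$$\mathcal M_r=O\cup\mathbf M_r(\mathcal E_r)=\mathbf M_r(\mathcal E^\epsilon_{r+1}),\qquad\operatorname{int}\mathcal M_r=O.$$

For $c\in O$, the two principal representations have different words and so are distinct. Together with (13), this completes the induction.

**Step 4: proof of (iv).** The case $r=0$ of the first assertion is trivial. For $r\ge1$, the continuous maps $\Phi_N(x)=\mathbf M_r(\lambda_{x,N})$ converge uniformly to the homeomorphism $\Phi$. By Lemma 3(b), each interior point $c$ equals some $\mathbf M_r(\lambda_{x,N})$.

Apply this with $r+1$ in place of $r$. By (7), there are laws $\mu_n$ with $\mathbf M_r(\mu_n)=c$ and $M_{r+1}(\mu_n)\to M_{r+1}(\lambda_c^\pm)$. By compactness and (13), $\lambda_{\mu_n}\to\lambda_c^\pm$. So the bounds in (6) are sharp. $\square$

### A.4 Proof of Theorem 2

We first record two counts:

$$\begin{aligned}&\text{if }\mu,\nu\text{ have at most }m\text{ atoms, zigzags of }Q_\mu-Q_\nu\text{ have length at most }2m-2;\\&\text{if }\mu\text{ has at most }m\text{ atoms, they have length at most }2m-1.\end{aligned} \tag{15}$$

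In the first case the difference is a step function with at most $2m-2$ jumps. In the second, each plus of a zigzag uses a different jump of $Q_\mu$, and there are at most $m-1$ jumps.

(i) Identification follows from (15) and Proposition 1. The $m$-point laws modulo shifts form a manifold of dimension $2m-2$, which has no continuous injection into a Euclidean space of lower dimension. So the first number is minimal.

By (α), the first $2m-2$ moments of a law with exactly $m$ atoms form an interior point. By Theorem 1(iii) and (iv), other Archimedean copulas share them. So the second number is minimal.

(ii) In model (a), $\lambda=\lambda_\mu/\beta$. This is again a frailty model, because $\psi_\mu(x^{1/\beta})$ is completely monotone. Suppose that $\lambda_\mu/\beta$ and $\lambda_\nu/\beta'$ share $2m-1$ moments, with $\beta\le\beta'$. By (3), so do $\lambda_\mu$ and $\lambda_\nu/(\beta'/\beta)$. These two functions coincide by (i). For a finitely supported law, $\lambda_\mu(t)/(1-t)\to1$ as $t\uparrow1$. Hence $\beta=\beta'$, and then $\mu=\nu$.

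In models (b) and (c), two competing log-frailty laws can be labelled as $\mu*\kappa$ and $\nu*\rho*\kappa$.

- In (b), $\kappa$ is the normal law with the smaller variance, and $\rho$ is the normal law with the remaining variance.
- In (c), with shapes $a\ge a'$, $\kappa$ is the law of $\log\Gamma_a$, and $\rho$ is that of $\log\mathrm{Beta}(a',a-a')$.

In both cases $\rho$ is the unit mass at $0$ when the additional parameters agree, and has no atoms otherwise. Also $\kappa\in\mathcal P$. For (b) this is the central limit theorem. For (c), $\log N-\sum_{j=0}^{N-1}E_j/(a+j)$ has the law of $\log\{N\,\mathrm{Beta}(a,N)\}$, which tends to $\kappa$.

By (15), Lemma 2 and Proposition 1, equality of $2m-1$ moments makes the two laws shifts of each other. The characteristic function of $\kappa$ has no zeros, so $\nu*\rho$ is a shift of $\mu$. Thus $\rho$ has an atom, the additional parameters agree, and $\mu=\nu$.

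(iii) A difference of two such polynomials has no zigzag of length $r+1$. Composition with the normal quantile function preserves this property, and Proposition 1 applies. $\square$

### A.5 Proof of Proposition 2

Denote the moments (4) by $M_k^{(p)}$. Put $L=\sqrt p$ and $v(c)=p/(2L-c)$. Locally uniformly in $c\in\mathbb R$ and $y>0$,

$$\{1+y/v(c)\}^{-p}=\exp\{-2Ly+cy+2y^2+o(1)\}. \tag{16}$$

Both frailties below have *low* atoms in $\{1/2,1\}$ and *high* atoms of the form $v(c)$. Unless $V_0$ is high and $V_1,\dots,V_k$ are all low, the ratio in (4) is at most $2/3$ for large $p$. Such outcomes contribute $o(e^{-2Lk})$.

The first frailty has atoms $1/2$, $1$ and $v(0)$. Give $1/2$ the mass $(1-q)\varepsilon e^{-L}$ and $v(0)$ the mass $q$, where $q,\varepsilon\in(0,1)$ are chosen below. If $j$ of the $k$ low values equal $1/2$, apply (16) with $y=k-j/2$. This gives

$$e^{2Lk-2k^2}M_k^{(p)}\to q(1-q)^kn_k,\qquad n_k:=\sum_{j=0}^k\binom kj\varepsilon^je^{j^2/2-2kj}.$$

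Now $\log n_k=\varepsilon e^{1/2}ke^{-2k}+O(\varepsilon^2)$, and $ke^{-2k}$ is strictly convex on $[1,\infty)$. Fix $\varepsilon$ so small that $n_1n_3>n_2^2$ and $n_2n_4>n_3^2$. These are the Hankel conditions for a two-point Gauss quadrature with positive nodes. Hence

$$n_k=\rho_1y_1^k+\rho_2y_2^k,\qquad k=1,\dots,4,$$

for some $\rho_i>0$ and $0<y_1<y_2$. Fix $q$ with $q(\rho_1+\rho_2)<1$.

The second frailty has atoms $1$, $v(c_1)$ and $v(c_2)$, with masses $1-q_1-q_2$, $q_1$ and $q_2$. Put $z_i=(1-q_1-q_2)e^{c_i}$. By (16), locally uniformly in $(q_1,q_2,z_1,z_2)$,

$$e^{2Lk-2k^2}M_k^{(p)}\to q_1z_1^k+q_2z_2^k,\qquad k=1,\dots,4.$$

At $q_i=q\rho_i$ and $z_i=(1-q)y_i$, this limit equals the limit for the first frailty. Its Jacobian there is a nonzero multiple of a confluent Vandermonde determinant, so it is a local homeomorphism. By Lemma 3(b), the four moments can be matched exactly for all large $p$.

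The ratio of the two smallest atoms is $2$ for the first frailty and tends to infinity for the second. So the copulas differ. $\square$

### A.6 Proof of Theorem 3

Let $\delta$ be the last quantity in (8). The symbol $\lesssim$ hides constants that do not depend on $\mu$ and $\nu$. Each $M_k$ is the probability of an event involving $k+1$ observations, so

$$|M_k(\mu)-M_k(\nu)|\le(k+1)\,\mathrm{TV}(C_\mu,C_\nu).$$

It remains to prove $\mathrm{TV}(C_\mu,C_\nu)\lesssim\delta\lesssim|\mathbf M_r(\mu)-\mathbf M_r(\nu)|$.

**Step 1: interpolation.** As in Wu and Yang (2020), polynomial interpolation gives, for smooth $\phi$,

$$\Big|\int\phi\,d(\mu-\nu)\Big|\lesssim\delta\max_{1\le j\le r+1}\ \sup_{[-b,b]}|\phi^{(j)}|. \tag{17}$$

In case (a), interpolate $\phi$ in Newton's form at $2m$ points containing both supports. The divided difference of order $j$ is at most $\sup|\phi^{(j)}|/j!$ in absolute value, and the constant term integrates to zero.

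In case (b), use double nodes at $m$ points $z_i$ containing the support of $\mu$. The remainder is at most $\sup|\phi^{(2m)}|\,R(z)/(2m)!$ in absolute value, with $R(z)=\prod_i(z-z_i)^2$. Since $\int R\,d\nu=\int R\,d(\nu-\mu)\lesssim\delta$, (17) follows.

Put $S=F_\mu-F_\nu$ and $\omega(s)=e^{-s}\exp(-e^{-s-b}/2)$. For $j\ge1$, $G^{(j)}(s)/G(s)$ is a polynomial in $e^{-s}$ without constant term. So $|G^{(j)}(s-z)|\lesssim\omega(s)$ for $|z|\le b$.

The density $h_\mu(\mathbf s)=\int\prod_{j\le p}g(s_j-z)\,d\mu(z)$ has margins $F_\mu$ and copula $C_\mu$. By (17),

$$|S^{(i)}|\lesssim\delta\,\omega\quad(i=0,1,2),\qquad|h_\mu-h_\nu|(\mathbf s)\lesssim\delta\prod_j\omega(s_j). \tag{18}$$

**Step 2: total variation.** For $a\in[0,1]$, let the subscript $a$ refer to the law $\nu+a(\mu-\nu)$. Its copula density is

$$c_a(\mathbf u)=\frac{h_a(\mathbf s)}{\prod_jf_a(s_j)},\qquad s_j=F_a^{-1}(u_j).$$

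Since $\partial_as_j=-S(s_j)/f_a(s_j)$,

$$\partial_a\log c_a=\frac{h_\mu-h_\nu}{h_a}-\sum_j\frac{S'(s_j)}{f_a(s_j)}-\sum_j\frac{S(s_j)}{f_a(s_j)}\left(\frac{\partial_jh_a}{h_a}-\frac{f_a'(s_j)}{f_a(s_j)}\right).$$

Both terms in the last bracket are weighted averages of $(g'/g)(s_j-z)=e^{z-s_j}-1$ over $|z|\le b$. They therefore differ by at most $e^{b-s_j}$. Integrating against $h_a$ and using (18), we obtain

$$\int|\partial_ac_a|\,d\mathbf u\le\int|h_\mu-h_\nu|+p\int\big(|S'|+e^{b-s}|S|\big)\,ds\lesssim\delta.$$

Integration over $a$ gives $\mathrm{TV}(C_\mu,C_\nu)\lesssim\delta$.

**Step 3: the lower bound.** Suppose that admissible pairs $(\mu_n,\nu_n)$ satisfy $\delta_n>0$ and $|\mathbf M_r(\mu_n)-\mathbf M_r(\nu_n)|/\delta_n\to0$. Pass to weakly convergent subsequences. The $\delta_n$ are bounded, so the two limits have the same $\mathbf M_r$. Both are centred, so by Theorem 2(i) they are the same law $\mu_0$. Write $F$ and $f$ for $F_{\mu_0}$ and $f_{\mu_0}$.

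Put $S_n=(F_{\mu_n}-F_{\nu_n})/\delta_n$. By (18) and the Arzelà–Ascoli theorem, along a further subsequence $S_n\to S_\infty$ and $S_n'\to S_\infty'$ locally uniformly. Both sequences are dominated by a multiple of $\omega$.

Differentiating (9) along the segment from $\nu_n$ to $\mu_n$ gives

$$\eta_n(t):=\frac{\lambda_{\mu_n}(t)-\lambda_{\nu_n}(t)}{\delta_n}=\int_0^1\Big(S_n'-S_n\frac{f_{n,a}'}{f_{n,a}}\Big)\big(F_{n,a}^{-1}(t)\big)\,da.$$

We have $|f'_{n,a}/f_{n,a}|\le1+e^{b-s}$, so the integrand is uniformly bounded. Also $F_{n,a}$ and its first two derivatives converge locally uniformly to those of $F$. Thus $\eta_n$ converges boundedly and pointwise to the continuous function

$$\eta=\{f\cdot(S_\infty/f)'\}\circ F^{-1}.$$

By (15) and Proposition 1, no $\eta_n$ has a sign word of length $r+1$. The same is then true of $\eta$. By (3) and our supposition, $\eta$ is orthogonal to $1,\dots,t^{r-1}$. Lemma 3(a) gives $\eta=0$, so $S_\infty$ is a constant multiple of $f$.

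Finally, if $\xi$ has df $G$, then

$$\int s^jS_n'(s)\,ds=\delta_n^{-1}\int\mathbf E(z+\xi)^j\,d(\mu_n-\nu_n)(z). \tag{19}$$

For $j=1$ this vanishes, because the laws are centred. Hence $\int S_\infty=0$, and so $S_\infty=0$. Then (19) tends to $0$ for every $j\le r+1$. Since $\mathbf E(z+\xi)^j$ is a monic polynomial of degree $j$, induction gives $\delta_n^{-1}\int z^j\,d(\mu_n-\nu_n)\to0$ for all $j\le r+1$. This contradicts the definition of $\delta_n$. $\square$

### A.7 Proof of Theorem 4

The statistic $\widehat M_k$ is a V-statistic of degree $k+1$ with a kernel taking values in $[0,1]$. It differs by $O(1/n)$ from the corresponding U-statistic, which has mean $M_k$ and variance at most $(k+1)/n$. Hence, uniformly in $\mu$,

$$\mathbf E|\widehat{\mathbf M}-\mathbf M_{2m-2}(\mu)|\lesssim n^{-1/2}.$$

The central limit theorem of Hoeffding (1948) gives $\sqrt n\{\widehat{\mathbf M}-\mathbf M_{2m-2}(\mu)\}\overset{\mathcal D}\to\mathcal N(0,D)$. The two terms of $J_k$ come from conditioning on the dominating observation and on one of the $k$ dominated ones.

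**Upper bounds.** By the definition of $\widehat\mu$,

$$|\mathbf M_{2m-2}(\widehat\mu)-\mathbf M_{2m-2}(\mu)|\le2|\widehat{\mathbf M}-\mathbf M_{2m-2}(\mu)|.$$

Theorem 3(a) gives the bound in total variation. For $W_1$ we use the moment comparison theorem of Wu and Yang (2020, Proposition 1). It states that if two laws on $[-1,1]$ have at most $m$ atoms, and their first $2m-1$ moments differ by at most $\delta$, then their $W_1$ distance is $O(m\delta^{1/(2m-1)})$. Rescaling, Theorem 3(a) and Jensen's inequality give the second bound.

**Lower bounds.** Let $Y$ be binomial $(2m-1,1/2)$. Let $\mu$ and $\nu$ be the laws of $\varepsilon(Y-m+1/2)$ given that $Y$ is even and odd, respectively. Each has $m$ atoms. Integration against $\mu-\nu$ is a multiple of a finite difference of order $2m-1$. So the two laws share $2m-2$ moments, both are centred, and

$$\delta\asymp\varepsilon^{2m-1},\qquad W_1(\mu,\nu)\asymp\varepsilon.$$

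Take $\varepsilon=\varepsilon_0n^{-1/(4m-2)}$, with $\varepsilon_0$ so small that both supports lie within $\min(b,1/4)$ of the origin.

Choose the margins so that an observation is $-e^{-Z}(E_1,\dots,E_p)$, where $Z$ has law $\mu$ or $\nu$. Under $\mu$, its density at $-\mathbf y$ is $\int\exp(pz-e^z|\mathbf y|_1)\,d\mu(z)$. By (17) on $[-1/4,1/4]$, the chi-square divergence between the two observation laws is

$$\lesssim\delta^2\int_{(0,\infty)^p}(1+|\mathbf y|_1)^{4m-2}\exp\{(e^{1/4}-2e^{-1/4})|\mathbf y|_1\}\,d\mathbf y\lesssim\frac{\varepsilon_0^{4m-2}}n.$$

For small $\varepsilon_0$, the two laws of the whole sample are therefore within $1/2$ in total variation. On the other hand, $W_1(\mu,\nu)\asymp n^{-1/(4m-2)}$, and $\mathrm{TV}(C_\mu,C_\nu)\asymp n^{-1/2}$ by Theorem 3. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) completes the proof of (i).

**Proof of (ii).** By (4) with $p=2$, the map $\theta\mapsto\mathbf M_{2m-2}$ is smooth. The map from $m$ distinct atoms and $m$ positive weights to the ordinary moments of orders $0,\dots,2m-1$ has a nonsingular Jacobian, of confluent Vandermonde type. Hence the map from $\theta$ to the ordinary moments of orders $2,\dots,2m-1$ of the centred law has an injective differential.

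Choose $b$ larger than the absolute values of all atoms. Applying Theorem 3(a) to $\theta$ and $\theta+tv$, and letting $t\to0$, shows that $A(\theta)v\ne0$ for $v\ne0$. The inverse function theorem gives a solution $\widehat\theta$ with probability tending to one. It is unique by Theorem 2(i), and the delta method gives its limit law. $\square$
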